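\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\K}{\mathbb K}
\newcommand{\MM}[1]{\langle #1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\chr}{char}

\title{Beyond $24m/5$ for
\texorpdfstring{$\langle 3,2,m\rangle$}{(3,2,m)} matrix multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the rank of the $\MM{3,2,m}$ matrix multiplication tensor exceeds
$39m/8$ over fields of characteristic other than two, and exceeds $34m/7$ over
all fields. With the algorithm of Hopcroft and Kerr, it follows that
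$\MM{3,2,7}$ has rank $35$ over all fields and that $\MM{3,2,8}$ has rank $40$
in characteristic other than two. We also determine how far the commutativity
argument behind the earlier bound $24m/5$ can go. Over an infinite field, if the
diagonal matrices describing an algorithm are replaced by arbitrary commuting
matrices, subject to the same invertibility normalization, then the minimum
length is exactly $\lceil 24m/5\rceil$.
\end{abstract}

\section{Introduction}

Fix a field $\K$ and a positive integer $m$. The rank $R_\K(\MM{3,2,m})$ is the
least $r$ for which there are linear forms $\alpha_i$ on $\K^{3\times2}$, linear
forms $\beta_i$ on $\K^{2\times m}$, and matrices $C_i\in\K^{3\times m}$ with
$AB=\sum_{i=1}^r\alpha_i(A)\beta_i(B)C_i$ for all $A$ and $B$. Such an identity
is called a bilinear algorithm of length $r$. Putting
$D(A)=\operatorname{diag}(\alpha_i(A))$, $\beta(B)=(\beta_i(B))_i$ and
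$W(v)=\sum_iv_iC_i$, we can write it as
\begin{equation}\label{eq:algorithm}
 AB=W\bigl(D(A)\beta(B)\bigr),\qquad
 \forall A\in\K^{3\times2},\quad\forall B\in\K^{2\times m}.
\end{equation}

\citet{hk} proved that $R_\K(\MM{3,2,m})\le5m$ for $m\ge3$ over every field.
A lower bound of $105m/23$ over the two-element field is due to \citet{jt}.
For arbitrary fields, \citet{yang} extended the treatment of $\MM{2,2,m}$ by
\citet{shitov} and obtained the lower bound $24m/5$. \citet{tpsr} showed that
this inequality is strict, which settled the case $m=5$. The revised version of
\citet{yang} gives $(24m+2)/5$ for $m\ge3$, and so determines the rank for
$3\le m\le6$.

The last two improvements are additive. Our main result raises the coefficient
of $m$.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
For every field $\K$ and every $m\ge1$,
\[
 R_\K(\MM{3,2,m})>
 \begin{cases}
  39m/8&\text{if }\chr\K\neq2,\\
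  34m/7&\text{if }\chr\K=2.
 \end{cases}
\]
\end{restatable}

For $m=7$, and for $m=8$ when $\chr\K\ne2$, this meets the Hopcroft--Kerr bound.

\begin{corollary}
We have $R_\K(\MM{3,2,7})=35$ for every field $\K$, and $R_\K(\MM{3,2,8})=40$
if $\chr\K\neq2$.
\end{corollary}

The proof of the bound $24m/5$ needs only two properties of the matrices $D(A)$:
they commute, and $D(A)$ is invertible for some $A$ of rank one. Define a
\emph{commuting algorithm} of length $r$ to be an identity~\eqref{eq:algorithm}
with linear maps $\beta:\K^{2\times m}\to\K^r$, $W:\K^r\to\K^{3\times m}$ and
$D:\K^{3\times2}\to\K^{r\times r}$, where $D$ has these two properties. Our
second result says that nothing more can be deduced from them.

\begin{restatable}{theorem}{commthm}\label{thm:comm}
Over an infinite field, the minimum length of a commuting algorithm for
$\MM{3,2,m}$ is $\lceil24m/5\rceil$ for every $m\ge1$.
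\end{restatable}

In particular, $\MM{3,2,5}$ has a commuting algorithm of length $24$. Thus the
equality case that \citet{tpsr} exclude does occur for matrices that are not
diagonalizable.

To get past this obstacle, we split $\K^r$ according to whether $\alpha_i$ has
rank one or two. A short algorithm gives a large subspace $\Phi$, an enlargement
of the subspace $F$ of \citet{tpsr}. Three copies of $\Phi$ map into a small
space defined by the forms of rank one, and we use the forms of rank two to
bound the kernel. We do not determine $\lim_{m\to\infty}R_\K(\MM{3,2,m})/m$, and
we do not claim that the constants in Theorem~\ref{thm:main} are optimal.

\paragraph{Notation.}
The matrix units are $E_{ij}$. Let $Y=\K^{1\times m}$ and identify
$\K^{3\times m}$ with $Y^3$. For $y\in Y$, the triple $e_jy$ has $y$ in position
$j$ and zeros elsewhere. For $x\in Y^3$ we put
\[
 [x]_{ij}=e_ix_j-e_jx_i\in Y^3.
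\]
Linear maps defined on $Y$ act on triples entrywise. The space $M=\K^r$ carries
the standard bilinear form $\ip{\cdot}{\cdot}$, for which diagonal matrices are
self-adjoint.

\section{Preliminary lemmas}

In this section $\K$ is infinite, and we fix a bilinear algorithm of length $r$
with all $\alpha_i\neq0$. View each $\alpha_i$ as a $3\times2$ matrix of
coefficients. For $k=1,2$, let $M_k\subseteq M$ be the coordinate subspace given
by the indices $i$ with $\operatorname{rank}\alpha_i=k$, and let $\pi_k$ be the
coordinate projection onto $M_k$. Put
\[
 P_j=D(E_{j1}),\qquad Q_j=D(E_{j2}),\qquad\Delta=P_1Q_2-P_2Q_1.
\]

\begin{lemma}[Normalization]\label{lem:normalization}
After a change of coordinates that preserves $r$, the matrix $P_1$ is invertible
and $\Delta$ is invertible on $M_2$. There is then a diagonal matrix $Z$ with
$Q_j=ZP_j$ on $M_1$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
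For $(U,V)\in\mathrm{GL}_3(\K)\times\mathrm{GL}_2(\K)$, the identity
$AB=U^{-1}(UAV)(V^{-1}B)$ gives an algorithm with forms
$A\mapsto\alpha_i(UAV)$. The $(1,1)$ coefficient of each new form is a nonzero
polynomial in $(U,V)$. So is its upper $2\times2$ minor if $\alpha_i$ has rank
two. Since $\K$ is infinite, some pair $(U,V)$ makes all these polynomials
nonzero. Now take $Z=Q_1P_1^{-1}$.
\end{proof}

We assume this normalization from now on. Define injective maps $b,b':Y\to M$ by
$by=\beta\binom0y$ and $b'y=\beta\binom{-y}0$. Identity~\eqref{eq:algorithm}
says that
\begin{equation}\label{eq:table}
 WP_jby=0,\qquad WQ_jby=e_jy,\qquad WP_jb'y=-e_jy,\qquad WQ_jb'y=0.
\end{equation}
In particular $W$ is surjective. Set
\[
 H=\ker W,\qquad h=\dim H=r-3m,\qquad d=5m-r=2m-h.
\]
Our aim is an upper bound on $d$.

For $t\in\K$, put $P_j(t)=P_j+tQ_j$ and $b(t)=b+tb'$. For $\sigma\in Y^3$, put
\[
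 \varphi_t(\sigma)=\sum_jP_j(t)b(t)\sigma_j,\qquad
 c(\sigma)=\sum_jQ_jb\sigma_j.
\]
By~\eqref{eq:table}, $\varphi_t(\sigma)\in H$ and $Wc(\sigma)=\sigma$. Note that
$\varphi_t(\sigma)$ has degree at most two in $t$, and that
\begin{equation}\label{eq:c-on-M1}
 \pi_1c(\sigma)=Z\pi_1\varphi_0(\sigma).
\end{equation}
Define
\[
 F_t=\{x\in Y^3:\varphi_t([x]_{ij})=0\text{ for all }i,j\}.
\]
Call $t$ \emph{regular} if $P_1(t)$ is invertible. This holds for $t=0$ and for
all but finitely many other values. For $w\in M$ write $Pw=(P_1w,P_2w,P_3w)$,
and similarly $Qw$ and $P(t)w$. For regular $t$,
\begin{equation}\label{eq:Ft}
 x\in F_t\quad\Longleftrightarrow\quad\exists w\in M:\ b(t)x=P(t)w.
\end{equation}
Hence an element of $F_0$ whose first entry vanishes is zero.

The following objects depend only on the algorithm, and not on $t$:
\begin{gather*}
 G_1=\{g\in M_1:P_1g,P_2g,P_3g\in H^\perp\},\qquad
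 X=P_1G_1+P_2G_1+P_3G_1\subseteq H^\perp\cap M_1,\\
 S=W(X^\perp)=\{\sigma\in Y^3:c(\sigma)\in X^\perp\},\qquad
 \Phi=\{x\in Y^3:[x]_{ij}\in S\text{ for all }i,j\}.
\end{gather*}
Define $\eta$, $\kappa$ and $\rho$ by
\begin{equation}\label{eq:parameters}
 \eta=h-\dim X,\qquad\kappa=\dim X-\dim G_1\ge0,\qquad
 \dim\Phi=3d+\frac\eta2+\kappa+\rho.
\end{equation}

\begin{lemma}[Dimension inequality]\label{lem:count}
We have $\dim S=m+d+\eta$ and $0\le\dim(H\cap M_2)\le\eta$. For every regular $t$,
\[
 \dim\varphi_t(S)\le\eta,\qquad F_t\subseteq\Phi,\qquad\dim\Phi/F_t\le\rho.
\]
\end{lemma}

\begin{remark}
The space $F_0$ is isomorphic to the space $F$ in Lemma~2 of \citet{tpsr}. Their
proof, which follows \citet{yang}, gives $\dim F_0\ge3d$.
Lemma~\ref{lem:count} gains the terms $\eta/2+\kappa$. The use of commutation
relations in such counts goes back to \citet{strassen}.
\end{remark}

\begin{proof}
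Since $X^\perp\supseteq H$, we have $\dim S=3m-\dim X=m+d+\eta$.

For regular $t$, replacing $P_j,b$ by $P_j(t),b(t)$ preserves~\eqref{eq:table},
$\Delta$, and the normalization. It replaces $G_1$ by $(I+tZ)^{-1}G_1$ and leaves
$X$ unchanged. We may therefore assume that $t=0$.

By~\eqref{eq:c-on-M1}, $\ip{\xi}{c(\sigma)}=\ip{Z\xi}{\varphi_0(\sigma)}$ for
all $\xi\in X$ and $\sigma\in Y^3$. This gives $\ker\varphi_0\subseteq S$, so
$F_0\subseteq\Phi$. It also gives $\varphi_0(S)\subseteq(ZX)^\perp$. If
$Z\xi\in H^\perp$, the same identity shows that $\xi$ is orthogonal to
$H+c(Y^3)=M$, so $\xi=0$. Thus $H^\perp+ZX$ has codimension $\eta$ in $M$. Its
orthogonal complement contains both $\varphi_0(S)$ and $H\cap M_2$, which
therefore have dimension at most $\eta$.

It remains to bound $\dim F_0$ from below. Put $G=(P_1H+P_2H+P_3H)^\perp$, so
that $G_1=G\cap M_1$. By commutativity, the map $H^3\to M$,
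$(h_j)\mapsto\sum_jP_jh_j$, vanishes on the triples
\[
 \bigl(\varphi_0([x]_{23}),\ \varphi_0([x]_{31}),\ \varphi_0([x]_{12})\bigr),
 \qquad x\in Y^3.
\]
These form a space of dimension $3m-\dim F_0$. Hence
\begin{equation}\label{eq:G-lower}
 \dim G\ge r-(3h-3m+\dim F_0)=3d+h-\dim F_0.
\end{equation}

For $g\in G$ we have $P_ig\in H^\perp$, while $Q_jby+P_jb'y\in H$. Therefore
\begin{equation}\label{eq:symmetry}
 \ip{P_ig}{Q_jby}=-\ip{g}{P_iP_jb'y}=\ip{P_jg}{Q_iby}=\ip{Q_ig}{P_jby}.
\end{equation}
Consider the map
\[
 G\times G\longrightarrow M/(H^\perp+ZX),\qquad(g_1,g_2)\longmapsto Q_1g_2-Q_2g_1.
\]
Let $(g_1,g_2)$ lie in its kernel, and choose $\xi\in X$ with
$\psi=Q_1g_2-Q_2g_1-Z\xi\in H^\perp$. Since $Q_ib'y\in H$,
\[
 \ip{\psi}{P_jb'y}
 =\ip{P_jg_2}{Q_1b'y}-\ip{P_jg_1}{Q_2b'y}-\ip{\xi}{Q_jb'y}=0.
\]
The vectors $P_jb'y$ span $M$ modulo $H$, so $\psi=0$. Next, the vector
$\chi=P_1g_2-P_2g_1-\xi$ lies in $H^\perp$, and~\eqref{eq:symmetry} gives
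$\ip{\chi}{Q_jby}=\ip{\psi}{P_jby}=0$. The vectors $Q_jby$ also span $M$
modulo $H$, so $\chi=0$.

On $M_2$, these two equations read $Q_1g_2=Q_2g_1$ and $P_1g_2=P_2g_1$. As
$\Delta$ is invertible there, $g_1,g_2\in G_1$. Thus the kernel lies in
$G_1\times G_1$, and
\[
 \dim G\le\dim G_1+\frac\eta2=h-\frac\eta2-\kappa.
\]
Comparison with~\eqref{eq:G-lower} gives
$\dim F_0\ge3d+\eta/2+\kappa=\dim\Phi-\rho$.
\end{proof}

We now consider $3\times3$ matrices with entries in $Y$. Their rows and columns
are elements of $Y^3$. Let $J$ be the space of symmetric matrices of this kind
whose rows all lie in $\Phi$, and let $\Gamma\subseteq\Phi$ be the space of their
first rows. Put
\[
 a=\dim\Gamma,\qquad Y_0=\{y\in Y:e_1y,e_2y,e_3y\in S\},\qquad m_0=\dim Y_0.
\]
Then $Y_0^3\subseteq\Phi$. Since $\{0\}\times Y_0^2$ meets $F_0$ trivially,
Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:rho}
 \rho\ge2m_0.
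\end{equation}

\begin{lemma}[Symmetric matrices]\label{lem:symmetric}
We have
\begin{equation}\label{eq:base}
 8d+\frac\eta2+\frac\kappa2+3\rho\le m+a+3m_0.
\end{equation}
If equality holds, then $S$ is spanned by the triples $[x]_{ij}$ with $x\in\Phi$.
Moreover,
\begin{equation}\label{eq:two-rows}
 \dim\{y\in Y:e_1y,e_2y\in S\}\le m_0+\kappa.
\end{equation}
\end{lemma}

\begin{proof}
For $y\in Y$, let $\tau_{ij}(y)\in G_1^*$ be the form
$g\mapsto\ip{P_ig}{Q_jby}$. By~\eqref{eq:symmetry}, $\tau_{ij}=\tau_{ji}$.
A triple $\sigma$ lies in $S$ exactly when $\sum_j\tau_{ij}(\sigma_j)=0$ for all
$i$. In particular, $Y_0$ is the common kernel of the $\tau_{ij}$. The space
\[
 \Lambda=\{(\lambda\circ P_2,\lambda\circ P_3):
 \lambda\in X^*,\ \lambda(P_1G_1)=0\}\subseteq G_1^*\times G_1^*
\]
has dimension $\kappa$, and it contains $(\tau_{2j}(y),\tau_{3j}(y))$ whenever
$\tau_{1j}(y)=0$. If $e_1y,e_2y\in S$, then only $\tau_{33}(y)$ can be nonzero,
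and $(0,\tau_{33}(y))\in\Lambda$. This proves~\eqref{eq:two-rows}.

Let $(y_{kl})\in J$ have first row zero. Its rows lie in $\Phi$, so
$\tau_{ij}(y_{kl})=\tau_{il}(y_{kj})$. Hence $\tau_{ij}(y_{kl})$ is symmetric in
all four indices, and it vanishes if one of them is $1$. There remain five
values $\theta_0,\dots,\theta_4$, labelled by the number of indices equal to
$3$. They satisfy $(\theta_n,\theta_{n+1})\in\Lambda$ for $0\le n\le3$.

Let $\Lambda'$ and $\Lambda''$ consist of the pairs in $\Lambda$ with first and
with second entry zero, respectively. Recording $(\theta_0,\theta_1)$ and
$(\theta_2,\theta_3)$ shows that the sequences $(\theta_n)$ form a space of
dimension at most $2\kappa+\dim\Lambda'$. Recording $(\theta_1,\theta_2)$ and
$(\theta_3,\theta_4)$ gives the bound $2\kappa+\dim\Lambda''$. Since
$\Lambda'\cap\Lambda''=0$, one of these bounds is at most $5\kappa/2$. If all
$\theta_n$ vanish, then $y_{22},y_{23},y_{33}\in Y_0$. Consequently,
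\[
 \dim J\le a+3m_0+\frac{5\kappa}2.
\]
Finally, the map
\[
 \Phi^3\longrightarrow S,\qquad
 (x^1,x^2,x^3)\longmapsto[x^1]_{23}+[x^2]_{31}+[x^3]_{12}
\]
has kernel $J$. Thus $3\dim\Phi\le\dim S+\dim J$, with equality only if the map
is surjective. Substituting~\eqref{eq:parameters} and $\dim S=m+d+\eta$
gives~\eqref{eq:base}.
\end{proof}

The remaining lemmas serve to bound $a$. For $v\in M^3$, write $\overline v$ for
its class in $M^3/(PM+QM)$. Define
\[
 \Phi_0=\bigcap_{t\in\K}F_t,\qquad\ell=\dim\Phi/\Phi_0,\qquad
 N=\{\overline v:v\in b\Phi+b'\Phi\},\qquad\nu=\dim N.
\]
Applying~\eqref{eq:Ft} at two regular values, we see that
\begin{equation}\label{eq:Phi0}
 \forall x\in\Phi_0,\qquad\overline{bx}=\overline{b'x}=0.
\end{equation}

\begin{lemma}[Interpolation]\label{lem:interpolation}
We have $\ell+\nu\le3\rho$. Moreover, the subspace
\[
 \Theta=\operatorname{span}\{\pi_1(P_1v_j-P_jv_1):v\in b\Phi+b'\Phi,\ j=2,3\}
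\]
has dimension at most $2(\nu-3m_0)$. In particular, $\nu\ge3m_0$.
\end{lemma}

\begin{proof}
Choose distinct regular values $t_1,t_2,t_3$, and put
$(\lambda_1,\lambda_2,\lambda_3)=(t_2-t_3,t_3-t_1,t_1-t_2)$. The map
\[
 \bigoplus_{k=1}^3\Phi/F_{t_k}\longrightarrow N,\qquad
 (x^1,x^2,x^3)\longmapsto\sum_k\lambda_k\overline{b(t_k)x^k}
\]
is well defined by~\eqref{eq:Ft}, and it is surjective. It vanishes on the
diagonal image of $\Phi$, because $\sum_k\lambda_kb(t_k)=0$. That image has
dimension $\ell$, because $\varphi_t$ has degree at most two and hence
$\Phi_0=F_{t_1}\cap F_{t_2}\cap F_{t_3}$. Lemma~\ref{lem:count} now gives
$\ell+\nu\le3\rho$.

Let $B_0=bY_0+b'Y_0$. It has dimension $2m_0$ since $\beta$ is injective, and
$B_0^3\subseteq b\Phi+b'\Phi$. Put $s=\dim\pi_1B_0$ and $B_2=B_0\cap M_2$, so
that $\dim B_2=2m_0-s$. As $Q_j=ZP_j$ on $M_1$, the map
\begin{equation}\label{eq:N1}
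 N\longrightarrow M_1^2,\qquad
 \overline v\longmapsto\bigl(\pi_1(P_1v_2-P_2v_1),\ \pi_1(P_1v_3-P_3v_1)\bigr)
\end{equation}
is well defined. Let $\nu_1$ be its rank. Its image contains $(P_1\pi_1B_0)^2$,
so
\[
 \dim\Theta\le s+2(\nu_1-2s)=2\nu_1-3s.
\]
Its kernel contains the image of $B_2^3$ in $N$. We claim that this image has
dimension at least $\frac32\dim B_2$. The claim gives
$\nu\ge\nu_1+3m_0-3s/2$, and the lemma follows.

To prove the claim, let $(L_1,L_2,L_3)$ be the cross product of $(P_1,P_2,P_3)$
and $(Q_1,Q_2,Q_3)$. Thus $L_3=\Delta$ and $\sum_jL_jP_j=\sum_jL_jQ_j=0$. The
map $\overline v\mapsto\sum_jL_jv_j$ sends the image of $B_2^3$ onto
$E=L_1B_2+L_2B_2+L_3B_2$. Since $\dim L_3B_2=\dim B_2$, it is enough to show that
\[
 B_2\longrightarrow(E/L_3B_2)^2,\qquad u\longmapsto(L_1u,L_2u)
\]
is injective. Suppose that $L_1u=L_3u_1$ and $L_2u=L_3u_2$ with
$u_1,u_2\in B_2$. Cancelling $L_3$ on $M_2$ gives
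\[
 P_1u_1+P_2u_2+P_3u=0,\qquad Q_1u_1+Q_2u_2+Q_3u=0.
\]
All three vectors lie in the image of $\beta$; write $u=\beta(B)$. Apply $W$ to
both equations and read off the third row. By~\eqref{eq:algorithm}, both rows of
$B$ vanish, so $u=0$.
\end{proof}

\begin{lemma}[Traceless matrices]\label{lem:traceless}
Let $y=(y_{kj})\in Y^{3\times3}$ have trace zero and rows $x^1,x^2,x^3\in\Phi$.
Then its columns $\sigma^1,\sigma^2,\sigma^3$ lie in $S$, and the following hold.
\begin{enumerate}
\item[(a)] Suppose that $\overline{bx^3}=\overline{b'x^3}=0$, and that for
$j=1,2$ the vector $\varphi_t(\sigma^j)=\omega_j$ is independent of $t$ and lies
in $M_2$. Then, for $j=1,2$,
\[
 c(\sigma^j)\in M_2,\qquad\Delta c(\sigma^j)=Q_j(Q_1\omega_2-Q_2\omega_1).
\]
In particular, $\omega_1=\omega_2=0$ implies $\sigma^1=\sigma^2=0$.
\item[(b)] If $x^1,x^2,x^3\in\Phi_0$, then $y=0$.
\end{enumerate}
\end{lemma}

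\begin{proof}
Since the trace vanishes, $\sigma^j=\sum_k[x^k]_{kj}\in S$.

(a) By~\eqref{eq:c-on-M1}, $c(\sigma^j)\in M_2$. We verify the formula in one
coordinate of $M_2$ at a time, so that $P_k$, $Q_k$, $\omega_j$ and $b(t)y_{kj}$
become scalars. The row vectors $p=(P_1,P_2)$ and $q=(Q_1,Q_2)$ satisfy
$\det(p,q)=\Delta\ne0$. Hence there are scalars $\lambda_1,\lambda_2$ with
\[
 P_3=\lambda_1P_1+\lambda_2P_2,\qquad Q_3=\lambda_1Q_1+\lambda_2Q_2.
\]
By hypothesis $b(t)x^3$ is a linear combination of $(P_k)_k$ and $(Q_k)_k$, so
$b(t)y_{33}=\lambda_1b(t)y_{31}+\lambda_2b(t)y_{32}$. It follows that the
$2\times2$ matrix
\[
 V+tV'=\bigl(b(t)y_{kj}+\lambda_kb(t)y_{3j}\bigr)_{1\le k,j\le2}
\]
has trace zero for every $t$. By construction,
\[
 (p+tq)(V+tV')=\omega:=(\omega_1,\omega_2),\qquad
 qV=\bigl(c(\sigma^1),c(\sigma^2)\bigr).
\]
Comparing coefficients of $t$ gives $pV=\omega$, $qV=-pV'$ and $qV'=0$. Every
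traceless $2\times2$ matrix $U$ satisfies $\det(pU,q)+\det(p,qU)=0$. For $U=V'$
this shows that $qV=\mu q$ for some scalar $\mu$. For $U=V$ it then gives
$\mu\Delta=-\det(\omega,q)=Q_1\omega_2-Q_2\omega_1$, which is the formula. The
last assertion follows from $\sigma^j=Wc(\sigma^j)$.

(b) Here $\varphi_t(\sigma^j)=\sum_k\varphi_t([x^k]_{kj})=0$ for all $t$.
By~\eqref{eq:Phi0}, part~(a) applies and gives $\sigma^1=0$. Each row is thus an
element of $F_0$ with first entry zero, and so vanishes.
\end{proof}

Choose linear maps $R_2,R_3:\Gamma\to\Phi$ such that $x,R_2x,R_3x$ are the rows
of a matrix in $J$ for every $x\in\Gamma$. Then $(R_2x)_1=x_2$ and
$(R_3x)_1=x_3$. For $x^0\in Y_0^3$ and $x,x'\in\Gamma$, let $y(x^0,x,x')$ be the
matrix with rows
\[
 x^0-R_2x-R_3x',\qquad x,\qquad x'.
\]
Its rows lie in $\Phi$, its trace is $x^0_1$, and it determines $(x^0,x,x')$.
Let $\mathcal Y$ be the space of these matrices with
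$x^0\in\{0\}\times Y_0\times\{0\}$. Let $\Pi$ be the space of polynomials
$t\mapsto\varphi_t(\sigma)$ with $\sigma\in S$. Evaluation at three regular
values and Lemma~\ref{lem:count} show that $\dim\Pi\le3\eta$. Writing $\sigma^j$
for the columns, define
\[
 \Psi:\mathcal Y\longrightarrow\Pi^2\times N^2,\qquad
 y(x^0,x,x')\longmapsto
 \bigl(\varphi_t(\sigma^1),\ \varphi_t(\sigma^2),\ \overline{bx'},\
 \overline{b'x'}\bigr).
\]

\begin{lemma}[Three bounds and an equality case]\label{lem:bounds}
We have
\begin{align}
 2a+2m_0&\le3\ell,\label{eq:linear}\\
 2a&\le6\eta+2\nu+\kappa,\label{eq:columns}\\
 5a+3m_0&\le6\ell+4(\nu-3m_0)\qquad\text{if }\chr\K\neq2.\label{eq:quadratic}
\end{align}
If equality holds in~\eqref{eq:columns}, then $\dim\Pi=3\eta$ and $\Psi$ is
surjective.
\end{lemma}

\begin{proof}
The matrices $y(x^0,x,x')$ with $x^0_1=0$ form a space of dimension $2a+2m_0$.
By Lemma~\ref{lem:traceless}(b), it embeds in $(\Phi/\Phi_0)^3$. This
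proves~\eqref{eq:linear}.

Let $y(x^0,x,x')\in\ker\Psi$. By Lemma~\ref{lem:traceless}(a), its first two
columns vanish. Since its trace is zero, $x'=0$ and $x=(0,0,y_{23})$. The
vanishing of the $(1,2)$ entry determines $x^0$ from $x$. As $x\in\Phi$, we have
$e_1y_{23},e_2y_{23}\in S$. Hence $\dim\ker\Psi\le m_0+\kappa$
by~\eqref{eq:two-rows}. Since $\dim\mathcal Y=2a+m_0$,
\[
 2a-\kappa\le\operatorname{rank}\Psi\le2\dim\Pi+2\nu\le6\eta+2\nu.
\]
This proves~\eqref{eq:columns} and the statement about equality.

Now assume $\chr\K\ne2$. For a $3\times3$ array $\zeta=(\zeta^{ij})$ of elements
of $\Phi$, define $\widehat\zeta\in Y^3$ by
$\widehat\zeta_i=\sum_j(\zeta^{ij})_j$. Given $x^0\in Y_0^3$ and
$x^1,\dots,x^5\in\Gamma$, put
\[
 \zeta=\begin{pmatrix}
  x^0-R_2x^1-R_3x^2&x^1&x^2\\
  -R_2x^3-R_3x^4&x^3&x^4\\
  -R_3x^5&0&x^5
 \end{pmatrix},\qquad
 \xi^{ij}=\zeta^{ij}+\zeta^{ji},\qquad\sigma=\widehat\xi.
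\]
The entries $\xi^{22},\xi^{23},\xi^{33},\xi^{12},\xi^{13},\xi^{11}$ determine
$x^3,x^4,x^5,x^1,x^2,x^0$ in turn. So the symmetric arrays $\xi$ obtained in
this way form a space of dimension $5a+3m_0$. We impose at most
$6\ell+2\dim\Theta$ linear conditions on this space and show that they force
$\xi=0$. By Lemma~\ref{lem:interpolation}, this proves~\eqref{eq:quadratic}.

First require that all $\xi^{ij}$ lie in $\Phi_0$. This takes at most $6\ell$
conditions, and it implies $x^4\in\Phi_0$. We have
$\widehat\zeta=e_1x^0_1=[e_2x^0_1]_{12}$, and therefore
\[
 \sigma=2\widehat\zeta+\sum_{i<j}[\zeta^{ji}-\zeta^{ij}]_{ij}
 =[x']_{12}+[x'']_{13}-[x^4]_{23}
\]
for some $x',x''\in\Phi$. It follows that the two vectors
\[
 \pi_1\sum_iP_ib\sigma_i,\qquad\pi_1\sum_iP_ib'\sigma_i
\]
lie in $\Theta$. Indeed, the term $[x^4]_{23}$ contributes nothing, because
$\pi_1bx^4$ and $\pi_1b'x^4$ lie in $PM_1$ by~\eqref{eq:Phi0}. Require both
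vectors to vanish, which takes at most $2\dim\Theta$ further conditions. Then
\[
 v=\sum_i(Q_ib\sigma_i-P_ib'\sigma_i)
\]
satisfies $\pi_1v=0$.

To compute $\pi_2v$, let $x\in\Phi_0$ and work in one coordinate of $M_2$.
There $P=(P_k)_k$ and $Q=(Q_k)_k$ are independent vectors of $\K^3$, and
$(P+tQ)\times(bx+tb'x)=0$ for all $t$. The constant and quadratic terms give
$bx=wP$ and $b'x=w'Q$ for scalars $w,w'$. The linear term gives $w=w'$. So there
is a unique $w(x)\in M_2$ with $\pi_2bx=Pw(x)$ and $\pi_2b'x=Qw(x)$. By the
symmetry of $\xi$,
\[
 \pi_2v=\sum_{i,j}(Q_iP_j-P_iQ_j)\,w(\xi^{ij})=0.
\]
Thus $v=0$. By~\eqref{eq:table}, $Wv=2\sigma$, so $\sigma=0$. This says that for
each $i$ the matrix with rows $\xi^{i1},\xi^{i2},\xi^{i3}\in\Phi_0$ has trace
zero. Lemma~\ref{lem:traceless}(b) gives $\xi=0$.
\end{proof}

\section{The main theorem}

\mainthm*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
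\textbf{Normalization.}
An algorithm over $\K$ is also an algorithm over the algebraic closure of $\K$,
so we may take $\K$ infinite. In a shortest algorithm all $\alpha_i$ are
nonzero, and the results of Section~2 apply to it. As $r=5m-d$, it suffices to
prove that $7d<m$ in every characteristic and that $8d<m$ if $\chr\K\ne2$.

\textbf{Arbitrary characteristic.}
Add six times the inequality $a\le\dim\Phi$, five times~\eqref{eq:linear},
and~\eqref{eq:columns}. Using~\eqref{eq:parameters} and $\ell\le3\rho-\nu$, we
obtain
\[
 18a\le18d+9\eta+7\kappa+51\rho-13\nu-10m_0.
\]
Since $\nu\ge3m_0$ and, by~\eqref{eq:rho}, $m_0\le\rho/2$, this gives
\[
 18(a+3m_0)\le18d+9\eta+7\kappa+51\rho+5m_0
 \le18d+9\eta+9\kappa+54\rho-\frac\rho2.
\]
Substitution into~\eqref{eq:base} yields $7d+\rho/36\le m$. If $\rho>0$, we
conclude that $7d<m$.

If $\rho=0$, then $\Phi=\Phi_0$ by Lemma~\ref{lem:interpolation}. By
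Lemma~\ref{lem:traceless}(b), the trace is then injective on matrices with rows
in $\Phi$. Hence $9d\le3\dim\Phi\le m$. As $m\ge1$, both $7d<m$ and $8d<m$
follow. For the rest of the proof, assume that $\rho>0$ and $\chr\K\neq2$.

\textbf{Characteristic other than two.}
Add twice~\eqref{eq:quadratic} to~\eqref{eq:columns} and use
$\ell\le3\rho-\nu$. The result is
\[
 12(a+3m_0)\le36\rho+6\eta+\kappa-2(\nu-3m_0).
\]
Together with~\eqref{eq:base}, it gives
\begin{equation}\label{eq:final}
 8d+\frac{5\kappa}{12}+\frac{\nu-3m_0}6\le m.
\end{equation}
In particular, $8d\le m$.

\textbf{Exclusion of equality.}
Suppose that $8d=m$. Then $\nu=3m_0$, and every inequality used to
derive~\eqref{eq:final} is an equality. In particular,
$\ell=3\rho-3m_0>0$ by~\eqref{eq:rho}. So $\Phi\ne\Phi_0$, which implies
$\Pi\neq0$ and $\eta>0$.

By Lemma~\ref{lem:interpolation}, $\Theta=0$. Hence $\pi_1b(t)x\in PM_1$ for all
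$x\in\Phi$ and all $t$, and so $\varphi_t([x]_{ij})\in M_2$. By the equality case
of Lemma~\ref{lem:symmetric}, the triples $[x]_{ij}$ span $S$. Thus $\Pi$
consists of polynomials of degree at most two with coefficients in $H\cap M_2$.
We have $\dim(H\cap M_2)\le\eta$ by Lemma~\ref{lem:count}, and $\dim\Pi=3\eta$ by
Lemma~\ref{lem:bounds}. Therefore $\Pi$ contains all such polynomials. In
particular, it contains a nonzero constant $\omega\in H\cap M_2$.

Since $\Psi$ is surjective, there are $y,\tilde y\in\mathcal Y$ with
\[
 \Psi(y)=(\omega,0,0,0),\qquad\Psi(\tilde y)=(0,\omega,0,0).
\]
Let $\sigma$ be the sum of the first column of $y$ and the second column of
$\tilde y$. Lemma~\ref{lem:traceless}(a) gives $c(\sigma)\in M_2$ and
\[
 \Delta c(\sigma)=-Q_1Q_2\omega+Q_2Q_1\omega=0.
\]
Hence $\sigma=Wc(\sigma)=0$. But $\varphi_0(\sigma)=2\omega\neq0$. This
contradiction shows that $8d<m$.
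\end{proof}

\section{Commuting algorithms}

\commthm*

\begin{remark}
\citet{koiran} characterizes tensor rank by commuting diagonalizable matrices,
and points out that square-zero blocks give small commuting extensions once
diagonalizability is dropped. The one-column block below is of that kind, and by
itself gives length $5m$. The new ingredient is the algorithm for five columns.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
\textbf{Lower bound.}
This is the argument of \citet{yang}, in the form of Lemma~2 of \citet{tpsr}.
That lemma states the following. Let $0\ne J'\subseteq H'\subseteq\K^r$ be
subspaces, let $T_1,T_2,T_3$ be commuting endomorphisms of $\K^r$, and let
$T_0:J'\to\K^r$ be linear. Suppose that $T_2$, $T_3$ and $T_0-T_1$ map $J'$ into
$H'$, and that $T_1u_1+T_2T_0u_2+T_3T_0u_3\notin H'$ for every nonzero
$(u_1,u_2,u_3)\in(J')^3$. Then $5\dim H'\ge9\dim J'$.

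Given a commuting algorithm, change coordinates so that $P_1=D(E_{11})$ is
invertible, and define $P_j,Q_j,b,b'$ as before. By~\eqref{eq:table}, the
hypotheses hold for
\begin{gather*}
 J'=bY,\qquad H'=\ker(WP_1),\qquad T_0(by)=-b'y,\\
 T_1=P_1^{-1}Q_1,\qquad T_2=P_1^{-1}P_2,\qquad T_3=P_1^{-1}P_3.
\end{gather*}
Hence $5(r-3m)\ge9m$, that is, $r\ge24m/5$.

\textbf{Five columns.}
Let the rows of $A$ be $a_k=(x_k,x_k')$, and let the columns of $B$ be
$y_1,y_2,z_1,z_2,z_3$. Put $y_3=-y_1-y_2$, and write $y_k=(p_k,q_k)^\top$ and
$z_k=(v_k,w_k)^\top$. Fix $\lambda\in\K$ with $\lambda\ne0$ and
$\lambda^3\neq-1$.

For each cyclic permutation $(i,j,k)$ of $(1,2,3)$, put
$(u,u')=a_i-\lambda a_j$. Take three blocks of size one, which compute
\[
 x_kp_k,\qquad x_k'q_k,\qquad u'(w_k+q_k),
\]
and one block of size five, which computes
\[
 \begin{pmatrix}
  u&0&0&0&0\\
  0&u&0&0&0\\
  0&u'&u&0&0\\
  x_j&x_j'&0&u&0\\
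  x_k&x_k'&0&0&u
 \end{pmatrix}
 \begin{pmatrix}v_k+p_k\\w_k\\v_k\\-p_i/\lambda\\0\end{pmatrix}
 =
 \begin{pmatrix}
  u(v_k+p_k)\\
  uw_k\\
  (a_i-\lambda a_j)z_k\\
  a_jz_k-x_jp_j-x_ip_i/\lambda\\
  a_kz_k+x_kp_k
 \end{pmatrix}.
\]
The fourth entry uses $p_i+p_j+p_k=0$. Let $D(A)$ be the block diagonal matrix
formed by all these blocks, and let $\beta(B)$ list the entries to which they
are applied. The size is $3(3+5)=24$.

Each block of size five is a scalar matrix plus a matrix supported in the lower
left $3\times2$ corner. The product of any two such corner matrices is zero, so
the matrices $D(A)$ commute. The determinant of $D(A)$ is a product of nonzero
linear forms. As $\K$ is infinite, it is nonzero for some $A$ of rank one.

It remains to express the entries of $AB$ as linear combinations of the $24$
computed values. The blocks of size one give $x_kp_k$ and $a_ky_k$ for all $k$.
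The last three entries of the large block then give $Az_k$. Its first and third
entries, with the remaining block of size one, give
\[
 u(v_k+p_k)+u'(w_k+q_k)-(a_i-\lambda a_j)z_k
 =(a_i-\lambda a_j)y_k
 =a_iy_k+\lambda a_jy_i+\lambda a_jy_j.
\]
We thus obtain the three quantities $a_iy_k+\lambda a_jy_i$. They determine
$a_1y_3$, $a_2y_1$ and $a_3y_2$, since the corresponding linear system has
determinant $1+\lambda^3\neq0$. Each $a_k$ has now been multiplied by two of
$y_1,y_2,y_3$, which gives $Ay_1$ and $Ay_2$.

\textbf{Any number of columns.}
For a single column $z$, use the block of size five
\[
 \begin{pmatrix}x_1I_2&0\\A&x_1I_3\end{pmatrix}
 \begin{pmatrix}z\\0\end{pmatrix}
 =\begin{pmatrix}x_1z\\Az\end{pmatrix}.
\]
Split the columns of $B$ into $\lfloor m/5\rfloor$ groups of five and at most
four single columns, and take the direct sum of the corresponding algorithms.
Commutativity and invertibility hold for the same reasons as above. The length
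is $5m-\lfloor m/5\rfloor=\lceil24m/5\rceil$.
\end{proof}

\end{document}
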